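# Worker Communication in Perfectly Secure Computation Just Below the Decoding Threshold Is Governed by Formula Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study perfectly secure multi-party computation with $\Gamma\ge2$ honest sources, $N$ workers of which up to $t$ are malicious, and a master. We ask how many bits the workers must send once they hold their shares. If the shares may be arbitrarily large and $N>(\Gamma+2)t$, Reed–Solomon decoding gives a cost that depends only on $N$ and the output length. We determine the cost of every function for the $t$ preceding values of $N$. Up to a factor polynomial in $N$, it is the output length plus the depth of the function in AND/OR formulas whose leaves each ignore one source. For Boolean functions and fixed $N$, rounds correspond to alternations of the formula. We also treat the product $\mathbf A\mathbf B^T$ of two $z\times v$ matrices, $z\le v$, when a share has $1/m$ of the size of a matrix. For fixed $N$ and a fixed field with more than $N$ elements, the optimal cost is $\Theta(z^2+\log v)$ if $3t+2m-1\le N\le 4t+2m-2$, and $\Theta(z^2)$ for larger $N$. These lower bounds allow nonlinear sharing and arbitrary interaction.

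**Index Terms:** multi-party computation, polynomial sharing, adversarial nodes, communication complexity, formula depth.

## I. Introduction

When private data is processed by external workers, some of the workers may return wrong results. The simplest protection is to arrange that the local results form a Reed–Solomon codeword, and to use enough workers to decode it. Lagrange coded computing [1] and secure versions of MatDot codes [2]–[4] work in this way. With $t$ malicious workers, each storing a $1/m$ fraction of two matrices, decoding the product takes $4t+2m-1$ workers. We call such a number a *decoding threshold*.

Interaction lowers the number of workers. Extending the BGW protocol [5] and polynomial sharing [6], Hoseini Najarkolaei, Maddah-Ali and Aref [7] use only $3t+2m-1$. At that point errors in the local products can be detected but not decoded. Their workers therefore re-share and verify all of their shares, and the traffic is proportional to the size of the inputs. This raises a question: **how much must the workers communicate to make up for the $t$ missing workers?**

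Earlier results do not answer it. Perfectly secure protocols for $N>3t$ have costs that grow with the circuit size [8] or, for one layer of multiplications, with the number of inputs and outputs [9]. The lower bounds of [10], [11] concern parties that hold the inputs themselves, so they include the traffic that distributes the inputs. The bounds of [4] concern linear schemes without interaction. For multi-server private information retrieval, [12] relates perfect correction of $t$ errors to the loss of $2t$ servers, but there the servers do not interact.

In this paper we show that, when the share size is unrestricted, the answer is the formula depth of the function. Every scheme, however its shares are formed, yields a shallow formula, and every shallow formula yields a cheap scheme. Under the storage constraint of [7], we show that the dependence on the inner dimension of a matrix product is exactly logarithmic from $3t+2m-1$ workers up to the decoding threshold, where it disappears.

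Several ingredients are borrowed.

- Freezing the shares of each source on a different coalition is due to Barkol, Ishai and Weinreb [13].
- Resolving a disagreement by descending through a computation is the idea of Karchmer–Wigderson games [14] and refereed games [15].
- Tracking the span of the adversary's errors is the pseudo-basis method of Kurosawa and Suzuki [16].
- Opening a masked index into a shared table follows [17].

Section II gives the model and Section III the results. Sections IV and V describe the sharings and the subroutines. Section VI presents the scheme, and Sections VII and VIII prove the converses. Section IX treats rounds, and Section X proves privacy.

## II. Problem Setting

We use the system of [7], with $\Gamma\ge2$ honest sources, $N$ workers and a master. Source $\gamma$ has an input $X_\gamma$ in a finite set $\mathcal X_\gamma$. The master wants $G(X)$, where $X=(X_1,\dots,X_\Gamma)$ and $G$ is any function, for example a matrix polynomial. An unknown set $\mathcal S$ of at most $t$ workers is malicious, where $t\ge1$. All parties have independent private coins. A scheme has three steps.

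1. **Sharing.** Each source sends one share to each worker and takes no further part.
2. **Computation and communication.** The workers exchange messages in synchronous rounds, over private links and a broadcast channel.
3. **Reconstruction.** In a final round, the workers send messages to the master, which applies a fixed decoder.

The lengths of all messages are fixed in advance, and a missing message is read as zeros. There are three requirements.

- **Correctness.** The decoder returns $G(X)$ for all inputs, all coins and all messages of the malicious workers.
- **Privacy for the workers.** The joint view of the malicious workers has the same distribution for all $X$.
- **Privacy for the master.** The distribution of the master's view depends on $X$ only through $G(X)$.

**Definition 1.** The *cost* of a scheme is the total number of bits sent in Steps 2 and 3, with a broadcast counted once. Let $C(G)$ be the least cost when shares may have any size, and $C_r(G)$ the least such cost with at most $r$ rounds. For matrix inputs, let $C^{(m)}(G)$ be the least cost when each share has at most $1/m$ as many field symbols as its input.

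**Definition 2.** A *cylinder function* is a Boolean function of $X$ that ignores at least one $X_\gamma$. For Boolean $f$, let $D(f)$ be the least depth of a formula for $f$ with binary AND and OR gates and cylinder functions at the leaves. If $G$ has image $R$, put
$$D(G)=\max_{h:R\to\{0,1\}}D(h\circ G).$$
Let $D_r(f)$ be the least value of $\ell_1+\dots+\ell_r$ in a representation
$$f(X)=Q_1y_1\cdots Q_ry_r:\ \varphi_{y_1\dots y_r}(X),\qquad y_i\in\{0,1\}^{\ell_i},\tag{1}$$
where each $Q_i$ is $\exists$ or $\forall$ and each $\varphi_y$ is a cylinder function.

Expanding the quantifiers bit by bit gives $D(f)\le D_r(f)$. A minimum over an empty set is $\infty$, and $\log$ is to base two.

**Remark 1:** For two sources, a leaf is an arbitrary function of one input. These are the bipartite formulas of [18]. Polylogarithmic $D$, and polylogarithmic $D_r$ for constant $r$, give the communication classes $\mathsf{PSPACE}^{cc}$ and $\mathsf{PH}^{cc}$ of [19].

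## III. Main Results

**Theorem 1.** *Let $G$ be any function, with image $R$. If $(\Gamma+1)t<N\le(\Gamma+2)t$, then*
$$\max\{\log|R|,\ D(G)-\lceil\log\Gamma\rceil\}\ \le\ C(G)\ \le\ N^{O(1)}\big(\log|R|+D(G)\big).$$
*If $N>(\Gamma+2)t$, then $C(G)\le N^{O(1)}\log|R|$.*

The last statement is the standard decoding argument and is included for comparison. The upper bounds use shares of size exponential in the input length. The next theorem uses the small shares of [7].

**Theorem 2.** *Let $G(\mathbf A,\mathbf B)=\mathbf A\mathbf B^T$ for $\mathbf A,\mathbf B\in\mathbb F_q^{z\times v}$, where $z\le v$, $m\mid v$ and $q>N$. If $3t+2m-1\le N\le4t+2m-2$, then*
$$\max\Big\{z^2\log q,\ \log\frac{zv}{576\,m^4}\Big\}\ \le\ C^{(m)}(G)\ \le\ N^{O(1)}(z^2+\log v)\log q.$$
*If $N\ge4t+2m-1$, then $z^2\log q\le C^{(m)}(G)\le N^{O(1)}z^2\log q$.*

**Theorem 3.** *Let $(\Gamma+1)t<N\le(\Gamma+2)t$. There is an integer $\kappa$, depending only on $N$, such that for every Boolean $f$ and every $r\ge1$,*
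$$D_{2r}(f)\le C_r(f)+\lceil\log\Gamma\rceil\qquad\text{and}\qquad C_{\kappa r}(f)\le\kappa\,(D_r(f)+1).$$

The lower bound in the following corollary relies on a theorem from a recent preprint of Wunderlich [20], stated in Section IX. Nothing else in the paper depends on that theorem.

**Corollary 4.** *In Theorem 2, take $z=1$, and fix $N,t,m,q$ with $3t+2m-1\le N\le4t+2m-2$ and $q$ a power of two. There are constants $\beta,\beta',r_0>0$ with the following property. For each fixed $r\ge r_0$ and all large $v$, the least cost of an $r$-round scheme that uses the direct and reverse sharing (3) lies between $v^{\beta/r}$ and $v^{\beta'/r}$. If $N\le4t$, the lower bound holds for every sharing.*

**Remark 2:** For two sources, Theorem 1 covers every feasible $N$, since only constant functions can be computed when $N\le3t$ (Section VII). For more sources, we do not determine the cost when $3t<N\le(\Gamma+1)t$.

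**Remark 3:** One worker can change the cost from constant to linear. Fix $\Gamma$ and $t$, and let each input have $n$ bits. Expanding over the value of $X_1$ gives $D(f)\le n+1$. At most $(2\Gamma\, 2^{2^{(\Gamma-1)n}})^{2^{n-1}}$ functions have depth less than $n$, which is a vanishing fraction of all $2^{2^{\Gamma n}}$. Hence almost every Boolean function costs $\Theta(n)$ bits with $(\Gamma+2)t$ workers and $O(1)$ bits with one more.

**Remark 4:** The depth term is the price of zero error. With error probability $\varepsilon\le1/2$ and $N>(\Gamma+1)t$, every Boolean function costs $O_N(\log(1/\varepsilon))$ bits (Remark 6).

**Remark 5:** Input bits and their negations are cylinder functions, so $D(f)$ is at most the ordinary formula depth of $f$. For fixed $N$ in the range of Theorem 1, a superlogarithmic lower bound on $C(f)$ for a Boolean function in $\mathsf P$ would therefore prove $\mathsf P\not\subseteq\mathsf{NC}^1$.

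## IV. Polynomial Sharing

Let $\mathbb F=\mathbb F_q$ with $q>N$, and let $\alpha_1,\dots,\alpha_N\in\mathbb F$ be distinct and nonzero. For Theorems 1 and 3 we take $q$ to be a power of two with $q\le2N$.

**Definition 3.** A value $g\in\mathbb F$ is *held at $(p,j)$* if it is the coefficient of $x^j$ in a polynomial $P_g$ of degree at most $p$, and each worker $n$ can compute $P_g(\alpha_n)$ from its shares. It is *correctable* if $p<N-2t$.

### A. Table sharing

This is a standard construction; see, for example, [13]. For every $u\in\mathcal X_\gamma$, source $\gamma$ draws an independent uniform polynomial $E_{\gamma,u}$ of degree at most $t$ with constant term $\mathbf 1[X_\gamma=u]$. Worker $n$ receives all the values $E_{\gamma,u}(\alpha_n)$.

If a function $g$ depends only on the sources in a set $J$, then $g(X)$ is the constant term of
$$\sum_{u\in\prod_{\gamma\in J}\mathcal X_\gamma}g(u)\prod_{\gamma\in J}E_{\gamma,u_\gamma}(x).\tag{2}$$
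Thus every function of $X$ is held at $(\Gamma t,0)$. A function that ignores one source is held at $((\Gamma-1)t,0)$, so it is correctable when $N>(\Gamma+1)t$.

### B. Direct and reverse sharing

Following [7], split $\mathbf A=[\mathbf A_0,\dots,\mathbf A_{m-1}]$ and $\mathbf B=[\mathbf B_0,\dots,\mathbf B_{m-1}]$ into blocks of $v/m$ columns. Worker $n$ receives the values at $\alpha_n$ of
$$\mathbf A(x)=\sum_{j=0}^{m-1}\mathbf A_jx^j+\sum_{j=0}^{t-1}\mathbf R_jx^{m+j},\qquad \mathbf B(x)=\sum_{j=0}^{m-1}\mathbf B_{m-1-j}x^j+\sum_{j=0}^{t-1}\mathbf R'_jx^{m+j},\tag{3}$$
where the $\mathbf R_j$ and $\mathbf R'_j$ are independent and uniform.

In both sharings, the shares of any $t$ workers are uniform and independent of the inputs.

## V. Preliminaries

### A. A trusted memory

We use the BGW theorem in the following form [5], [21], [22]. If $N>3t$ and $q>N$, the workers can emulate a trusted memory of field elements, with perfect security and guaranteed output against $t$ malicious workers. The memory can:

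- take a private input from a worker;
- form linear combinations and products of stored values;
- *open* a stored value to all workers;
- *deliver* a stored value to the master.

Each operation costs $N^{O(1)}$ field elements and $O(1)$ rounds, and independent operations run in parallel. Linear combinations need no communication. To deliver a value, the workers send a fresh degree-$t$ Shamir sharing of it, which the master decodes. By composition, it suffices to prove correctness and privacy with an ideal memory.

### B. Loading a value

Let $g$ be held at $(p,j)$, with $p<N$, and put $\mathbf c_g=(P_g(\alpha_n))_{n\le N}$. This vector lies in a Reed–Solomon code of distance $N-p$. Let $\mathbf H$ be a parity-check matrix of the code. Let $\lambda$ be a linear functional on $\mathbb F^N$ that returns the coefficient of $x^j$ on codewords.

To *load* $g$, each worker inputs its coordinate of $\mathbf c_g$. The memory then contains $\tilde{\mathbf c}_g=\mathbf c_g+\mathbf e_g$, where $\mathbf e_g$ lies in the space $\mathcal E$ of vectors supported on $\mathcal S$. The workers open the syndrome
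$$\sigma_g=\mathbf H\tilde{\mathbf c}_g=\mathbf H\mathbf e_g.$$

If $g$ is correctable, the distance exceeds $2t$. Then $\sigma_g$ determines $\mathbf e_g$, and the memory computes $g=\lambda(\tilde{\mathbf c}_g-\mathbf e_g)$. If only $p<N-t$, decoding may be impossible, but $\mathbf H$ is still injective on $\mathcal E$.

## VI. Computing in the Presence of Adversaries

The scheme does not try to locate the errors. It learns the linear map that sends the syndrome $\mathbf H\mathbf e$ to the error $\lambda(\mathbf e)$ in the value. The domain of this map has dimension at most $t$, and each descent through a formula reveals one more dimension.

**Lemma 5.** *Let $N>3t$. Consider $k$ rooted trees of depth at most $d$ whose nodes carry values in $\mathbb F$. Assume the following.*

1. *Every leaf is correctable.*
2. *All internal nodes are held at the same $(p,j)$, with $p<N-t$.*
3. *Every internal node has at most $w$ children. It is a known function of them, computed by linear combinations and one layer of $O(w)$ products.*

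*Then Algorithm 1 delivers the values of the roots with $N^{O(1)}(k+twd)$ field elements and $O(td+1)$ rounds.*

Let $\mathbf H$ and $\lambda$ be those of the internal nodes. The workers keep a public space $W$ of syndromes and a public linear map $\theta:W\to\mathbb F$. A loaded leaf is always *settled*, and it is evaluated by decoding. A loaded internal node $g$ is *settled* if $\sigma_g\in W$, and it is then evaluated in the memory as
$$\lambda(\tilde{\mathbf c}_g)-\theta(\sigma_g).\tag{4}$$

---

**Algorithm 1: Correction by descent**

1. Set $W=\{0\}$ and load the roots.
2. While some root is unsettled, let $g$ be the first such root and do the following.
   - (a) Load the children of $g$. If one is unsettled, replace $g$ by the first such child and repeat (a).
   - (b) Evaluate the children of $g$, and compute $g$ from them in the memory. Open $\delta=\lambda(\tilde{\mathbf c}_g)-g$.
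   - (c) Replace $W$ by $W+\mathbb F\sigma_g$, and extend $\theta$ linearly by $\theta(\sigma_g)=\delta$.
3. Evaluate the roots and deliver them.

---

*Proof.* We maintain the invariant that, for some subspace $\mathcal E'\subseteq\mathcal E$,
$$W=\mathbf H\mathcal E'\qquad\text{and}\qquad\theta(\mathbf H\mathbf e)=\lambda(\mathbf e)\ \text{ for all }\mathbf e\in\mathcal E'.$$
It holds initially with $\mathcal E'=\{0\}$. If an internal node $g$ is settled, injectivity of $\mathbf H$ on $\mathcal E$ gives $\mathbf e_g\in\mathcal E'$. Hence (4) equals $\lambda(\mathbf c_g)=g$, and every settled node is evaluated correctly.

Leaves are settled, so Step 2(a) stops within $d$ repetitions, at an unsettled internal node whose children are all settled. Step 2(b) therefore computes the true value of $g$, and $\delta=\lambda(\mathbf e_g)$. After Step 2(c) the invariant holds with $\mathcal E'+\mathbb F\mathbf e_g$ in place of $\mathcal E'$. This space is larger, because $\sigma_g$ was not in $W$.

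Since $\dim\mathcal E\le t$, Step 2 makes at most $t$ passes. Each pass loads at most $wd$ nodes. Padding to $t$ passes of full length with dummy messages gives a fixed schedule within the stated bounds. ∎

### A. Upper bounds in Theorem 1

Label the elements of $R$ by strings of $k=\lceil\log|R|\rceil$ bits. For each bit of the label of $G(X)$, take a formula of depth at most $D(G)$. Use table sharing.

Every gate is a function of $X$, so it is held at $(\Gamma t,0)$, and $\Gamma t<N-t$. Every leaf is correctable. AND and OR are computed as $g_1g_2$ and $g_1+g_2-g_1g_2$. Lemma 5 with $w=2$ gives the bound. If $N>(\Gamma+2)t$, the $k$ bits are themselves correctable, and we use trees of depth zero. ∎

### B. Upper bounds in Theorem 2

Use the sharing (3). Fix an entry $(i,i')$ of the product. For an interval $L\subseteq\{1,\dots,v/m\}$, let
$$g_L=\sum_{\ell\in L}\sum_{j=0}^{m-1}\mathbf A_j[i,\ell]\,\mathbf B_j[i',\ell].$$
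This is the coefficient of $x^{m-1}$ in $\sum_{\ell\in L}\mathbf A(x)[i,\ell]\,\mathbf B(x)[i',\ell]$. So $g_L$ is held at $(2m+2t-2,\,m-1)$, and $2m+2t-2<N-t$.

The root is the full interval, whose value is the desired entry. An interval of length at least two has its two halves as children. A singleton $\{\ell\}$ has as children the $2m$ entries that appear in $g_{\{\ell\}}$. These leaves are held with degree $m+t-1<N-2t$, so they are correctable.

Lemma 5 applies with $k=z^2$, $w=2m$ and $d\le\lceil\log v\rceil+1$. If $N\ge4t+2m-1$, the roots are correctable and no descent is needed. ∎

**Remark 6:** To justify Remark 4, let source 1 append a uniform key $\xi\in\mathbb F$ to its input before table sharing. The workers load $\xi$, which is correctable, and input their evaluations for $f$ and $\xi f$.

For each set $S$ of $t$ workers, the memory interpolates from the workers outside $S$. It obtains $f+\delta_S$ and $\xi f+\delta'_S$, where the errors are independent of $\xi$ and $X$. It opens $\xi(f+\delta_S)-(\xi f+\delta'_S)=\xi\delta_S-\delta'_S$, and delivers $f+\delta_S$ for the first $S$ at which this vanishes.

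Any $S\supseteq\mathcal S$ passes the test, and a given $S$ with $\delta_S\ne0$ passes with probability $1/q$. It suffices to take $q\ge2^N/\varepsilon$. This is the usual algebraic authentication check [23].

## VII. Transforming Schemes into Formulas

Take any scheme with cost $c$ and $r$ rounds. Fix the coins of the workers, and fix one possible sharing for each input of each source. Correctness survives, because it holds for all coins.

A *transcript* is a string $\tau\in\{0,1\}^c$ that lists all messages of Steps 2 and 3. Write $\operatorname{out}(\tau)$ for the decoder's output. Worker $n$ *accepts* $\tau$ if every message it sends in $\tau$ is the prescribed one, given its shares and the messages it receives in earlier rounds of $\tau$. Then
$$\text{at least }N-t\text{ workers accept }\tau\quad\Longrightarrow\quad\operatorname{out}(\tau)=G(X).\tag{5}$$
Indeed, the other workers could be malicious and send their messages from $\tau$, and the execution would then produce $\tau$.

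**Lemma 6.** *Partition the workers into sets $O,P,P'$ with $|P|,|P'|\le t$. Let $y_i$ denote the messages of $O\cup P$ in round $i$, and $y'_i$ those of $P'$. For every $h:R\to\{0,1\}$,*
$$h(G(X))=\exists y_1\forall y_1'\cdots\exists y_r\forall y'_r:\ \big[\,h(\operatorname{out}(\tau))=1\text{ and every worker in }O\text{ accepts }\tau\,\big],\tag{6}$$
*where $\tau=(y_1,y_1',\dots,y_r,y_r')$. In particular, $G(X)$ is determined by the set of transcripts accepted by all of $O$.*

*Proof.* Suppose $h(G(X))=1$. The existential player chooses the prescribed messages of $O\cup P$ in each round. All these workers accept the resulting transcript, so the bracket is true by (5).

Suppose $h(G(X))=0$. The universal player chooses the prescribed messages of $P'$. If all of $O$ accepts the resulting transcript, then so does all of $O\cup P'$, and (5) gives $h(\operatorname{out}(\tau))=0$. So the bracket is false. ∎

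We now use privacy, as in [13]. Choose disjoint sets $T_1,\dots,T_\Gamma$ of $t$ workers. The distribution of the shares that source $\gamma$ sends to $T_\gamma$ does not depend on $X_\gamma$. Pick one value in its support, and for each $X_\gamma$ fix a sharing that takes this value on $T_\gamma$. We say that source $\gamma$ is *frozen* on $T_\gamma$.

*Proof of the lower bounds in Theorems 1 and 3.* Since $N\le(\Gamma+2)t$, Lemma 6 applies with $O=T_1\cup\dots\cup T_\Gamma$. The bracket in (6) equals
$$\forall\gamma:\ \big[\,h(\operatorname{out}(\tau))=1\text{ and every worker in }T_\gamma\text{ accepts }\tau\,\big].$$
For fixed $\tau$ and $\gamma$, the inner predicate ignores $X_\gamma$, so it is a cylinder function. Encode $\gamma$ with $\lceil\log\Gamma\rceil$ bits, repeating values if necessary, and merge this quantifier with $\forall y'_r$. We obtain
$$D(h\circ G)\le D_{2r}(h\circ G)\le c+\lceil\log\Gamma\rceil.\tag{7}$$
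Finally, the transcript determines the output, so $c\ge\log|R|$. ∎

If $N\le3t$, we can instead freeze any one source on a set $O$ of $\min\{t,N\}$ workers. Lemma 6 then shows that $G$ ignores that source. Hence $G$ is constant, as stated in Remark 2.

## VIII. Converse for Massive Matrices

We prove the lower bounds of Theorem 2. Since $z\le v$, every $z\times z$ matrix is a possible output, so $c\ge z^2\log q$.

Now let $3t+2m-1\le N\le4t+2m-2$. Here $N$ may exceed $4t$, so freezing alone is not enough, and the storage constraint must be used.

Put $K=zv$. View the inputs as independent uniform vectors $a,b\in\mathbb F^K$, so that $\langle a,b\rangle$ is the trace of the output. Freeze the two sources on disjoint sets $T_1,T_2$ of size $t$. The shares $a_n$ and $b_n$ of worker $n$ are now functions of $a$ and $b$, respectively. With entropies to base $q$, each share has entropy at most $K/m$.

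Since $N-2t\ge2m$, we can choose a set $M$ of $2m$ further workers. At most $2t-2$ workers lie outside $T_1\cup T_2\cup M$.

For $I\subseteq M$, write $a_I=(a_i)_{i\in I}$ and let
$$\Delta_a(I)=H(a_I)-\sum_{i\in I}H(a_i\mid a_{I\setminus\{i\}}).$$
This is Han's dual total correlation [24]. Define $\Delta_b$ in the same way. Let $\partial I$ consist of the sets $I\setminus\{i\}$ for $i\in I$, with the convention $\partial\emptyset=\{\emptyset\}$.

**Lemma 7.** *Every finite random variable $Z$ satisfies*
$$H(Z)\le\Delta_a(I)+\sum_{I'\in\partial I}H(Z\mid a_{I'}),$$
*and the same holds with $b$ in place of $a$.*

*Proof.* The case $I=\emptyset$ is trivial. Otherwise, the chain rule gives
$$H(a_I\mid Z)\ge\sum_{i\in I}H(a_i\mid a_{I\setminus\{i\}},Z)=\sum_{i\in I}\Big(H(a_i\mid a_{I\setminus\{i\}})+H(Z\mid a_I)-H(Z\mid a_{I\setminus\{i\}})\Big).$$
Substitute this into $H(Z)=H(a_I)+H(Z\mid a_I)-H(a_I\mid Z)$, and drop the nonpositive term $(1-|I|)H(Z\mid a_I)$. ∎

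**Lemma 8.** *Let $k\ge1$ be an integer and put $\eta=2m(k2^c+K/k)$. For every $I\subseteq M$, with $J=M\setminus I$,*
$$\Delta_a(I)+\Delta_b(J)\ge K-\eta.$$

*Proof.* Take $I'\in\partial I$ and $J'\in\partial J$. At most $2t$ workers lie outside $O=T_1\cup T_2\cup I'\cup J'$. By Lemma 6, $\langle a,b\rangle$ is determined by the set of transcripts that all of $O$ accepts.

Restrict $a$ to a fibre $\Psi$ of the map $a\mapsto a_{I'}$, and restrict $b$ to a fibre $\Phi$ of $b\mapsto b_{J'}$. On $\Psi\times\Phi$, the set accepted by $T_1\cup I'$ depends only on $b$. The set accepted by $T_2\cup J'$ depends only on $a$, and it has at most $2^{2^c}$ possible values. Two vectors of $\Psi$ that give the same set have equal inner products with every $b\in\Phi$, and hence with every vector of $\operatorname{span}\Phi$.

Write $a|_V$ for the restriction of $\langle a,\cdot\rangle$ to a subspace $V$. We have shown that, for every such $I'$, $J'$ and $\Phi$,
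$$H\big(a|_{\operatorname{span}\Phi}\,\big|\,a_{I'}\big)\le2^c.\tag{8}$$

Build a subspace $V$ greedily, starting from $\{0\}$. As long as some fibre $\Phi$, for some $J'\in\partial J$, satisfies $\dim(V+\operatorname{span}\Phi)>\dim V+K/k$, add its span to $V$. This stops after at most $k$ steps.

By (8) and subadditivity, $H(a|_V\mid a_{I'})\le k2^c$ for each $I'\in\partial I$. By the stopping rule, $H(b\bmod V\mid b_{J'})\le K/k$ for each $J'\in\partial J$. Lemma 7 now gives
$$\dim V=H(a|_V)\le\Delta_a(I)+2mk2^c,$$
$$K-\dim V=H(b\bmod V)\le\Delta_b(J)+2mK/k.$$
Adding the two inequalities proves the lemma. ∎

*Completion of the proof of Theorem 2.* Let $h_s$ be the average of $H(a_I)$ over the sets $I\subseteq M$ of size $s$. Then $h_0=0$, and the storage constraint gives $h_s\le\min\{s/m,1\}K$. Lemma 8 with $I=M$ gives $h_{2m}\ge\Delta_a(M)\ge K-\eta$.

For $s\ge1$, the average of $\Delta_a(I)$ over sets of size $s$ is $sh_{s-1}-(s-1)h_s$. For $s=0$ it is zero. The sum of these averages over $0\le s\le2m$ is
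$$2\sum_{s=1}^{2m-1}h_s-(2m-1)h_{2m}\ \le\ (3m-1)K-(2m-1)(K-\eta)\ =\ mK+(2m-1)\eta.$$
The same bound holds for $b$. Average Lemma 8 over the sets of each size, and sum over the $2m+1$ sizes. This gives
$$(2m+1)(K-\eta)\le2mK+(4m-2)\eta.$$
Hence $K\le6m\eta=12m^2(k2^c+K/k)$. With $k=24m^2$ we obtain $2^c\ge K/(576m^4)$. ∎

## IX. The Number of Rounds

### A. Upper bound in Theorem 3

Algorithm 1 loads every child of a gate that it visits, which is too expensive for large fan-in. Instead, the workers play the game (1) inside the memory.

Let $\ell=\sum_i\ell_i$. For a prefix $y_{<i}$, let $\pi_{y_{<i}}(X)\in\{0,1\}^{\ell_i}$ be an optimal next move, that is, one that preserves the truth value of the remaining quantified expression. Assign to each $y$ a source $\gamma(y)$ that $\varphi_y$ ignores. Put $\varphi_y^\gamma=\varphi_y$ if $\gamma(y)=\gamma$, and $\varphi^\gamma_y=0$ otherwise.

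For each ordered pair $(S_\exists,S_\forall)$ of sets of $t$ workers, run the following steps. The copies run in parallel and use independent masks.

1. **Masks.** Source 1 draws a uniform $\rho=(\rho_1,\dots,\rho_r)$ with $\rho_i\in\{0,1\}^{\ell_i}$. For each $\gamma$, a source other than $\gamma$ draws a uniform $\rho^\gamma\in\{0,1\}^\ell$. The sources append all their masks to their inputs before table sharing. The mask bits are correctable, and the workers load them.

2. **Moves.** Before move $i$, the string $u=y_{<i}\oplus\rho_{<i}$ is public. For this $u$, each bit of $\pi_{u\oplus\rho_{<i}}(X)$ is a known function of the extended inputs, so it is held at $(\Gamma t,0)$. The workers input their evaluations. The memory applies a fixed linear interpolation formula to the $N-t>\Gamma t$ workers outside $S_{Q_i}$. It raises each result to the power $q-1$, which produces a bit. These bits form $y_i$, and $y_i\oplus\rho_i$ is opened.

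3. **Leaf.** For each $\gamma$, open $u^\gamma=y\oplus\rho^\gamma$. For this $u^\gamma$, the function $\varphi^\gamma_{u^\gamma\oplus\rho^\gamma}(X)$ ignores the extended input of source $\gamma$, so it is correctable. Load these $\Gamma$ values. Their sum is $\varphi_y(X)$, which we call $b(S_\exists,S_\forall)$.

The memory delivers $\bigvee_{S_\exists}\bigwedge_{S_\forall}b(S_\exists,S_\forall)$.

Suppose $f(X)=1$, and take $S_\exists\supseteq\mathcal S$. Every existential move is then computed from honest workers and is optimal, so $b=1$ for every $S_\forall$. Suppose $f(X)=0$, and take $S_\forall\supseteq\mathcal S$. In the same way, $b=0$ for every $S_\exists$. Hence the delivered bit is $f(X)$. The cost is $O_N(\ell+1)$ bits, in $O_N(r)$ rounds. ∎

### B. Proof of Corollary 4

For the upper bound, split each interval in Section VI-B into at most $\lceil v^{1/k}\rceil$ nearly equal parts. The tree has depth at most $k+1$. Lemma 5 gives $O(tk)$ rounds and cost $O(kv^{1/k})$. Take $k$ proportional to $r$.

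For the lower bound, let $n=v/m$, and let $\mathrm{IP}_n$ be the inner product modulo two. We first show that an $r$-round scheme of cost $c$ satisfies
$$D_{2r}(\mathrm{IP}_n)\le c+1.\tag{9}$$
If $N\le4t$, restrict the inputs to $0/1$ vectors supported on $n$ coordinates and apply (7).

Otherwise, suppose the scheme uses (3). For a set $T$ of workers, put $Z_T(x)=\prod_{i\in T}(x-\alpha_i)$. As $T$ ranges over the $(2m+2t-2)$-subsets of a fixed set of $2m+2t-1$ workers, the $Z_T$ form a rescaled Lagrange basis. So for one such $T$, the coefficient $\zeta$ of $x^{m-1}$ in $Z_T$ is nonzero.

Split this $T$ into $T_1,T_2$ of size $m+t-1$. For $a,b\in\{0,1\}^n$, set
$$\mathbf A(x)=a\,Z_{T_1}(x),\qquad\mathbf B(x)=\zeta^{-1}b\,Z_{T_2}(x).$$
These are valid sharings of the form (3), of two inputs whose product is $\mathrm{IP}_n(a,b)$. Source $\gamma$ is frozen on $T_\gamma$, and at most $2t$ workers lie outside $T$. The proof of (7) therefore gives (9).

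We now use the following result. It strengthens the recent separation $\mathrm{IP}\notin\mathsf{PH}^{cc}$; see [25] and the references in [20].

> **Theorem ([20, Theorem 1.2]).** There is $\beta_0>0$ such that the following holds for all large $n$. If an integer matrix $U$ with no zero entries agrees in sign with $(-1)^{\mathrm{IP}_n(a,b)}$ on at least $2/3$ of the pairs $(a,b)$, then $\log(2+\operatorname{rank}_{\mathbb R}U)\cdot\log(2+\max|U_{ab}|)\ge\beta_0\sqrt n$.

Put $s=c+2$. After gates of fan-in one are removed, the formula in (9) has at most $2r$ levels, at most $2^s$ gates, and fan-in at most $2^s$.

Apply the standard probabilistic polynomials [26]. Each OR gate with inputs $u_i$ is replaced by $1-\prod_{j=1}^{L}(1-\sum_{i\in S_j}u_i)$, with $L=O(s^2)$ random sets $S_j$. On any fixed Boolean input this errs with probability at most $2^{-s}/3$. AND gates are treated dually. Some choice of the sets gives an integer polynomial $\Pi$ in the leaves that equals $\mathrm{IP}_n$ on at least $2/3$ of the pairs.

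Let $\omega$ bound the sum of the absolute values of the coefficients. One level replaces $\omega$ by at most $1+(1+2^s(1+\omega))^L$, so at the root $\log\omega\le s^{O(r)}$. Each monomial in the leaves is a $0/1$ matrix of rank at most one. Thus $U=1-2\Pi$ has odd entries, and its rank and absolute entries are at most $1+2\omega$. The theorem gives $s^{O(r)}\ge\beta_0\sqrt n$, which is the claimed bound. ∎

## X. Proof of Privacy for the Proposed Schemes

By Section V-A we may assume an ideal memory. The view of the malicious workers consists of their coins, their shares and the opened values. Their shares are uniform and independent of the inputs and masks.

### A. Algorithm 1

An error vector $\mathbf e_g$ is the difference between what the malicious workers submit and what their own shares prescribe. It is therefore a function of their view at that time. Every opened value is a syndrome of some $\mathbf e_g$ or equals $\lambda(\mathbf e_g)$. The choice of the next node depends only on earlier opened values. By induction, the entire view is a function of their coins and shares, so its distribution does not depend on $X$.

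### B. The scheme of Section IX-A

The syndromes are handled as above. The other opened values are the strings $y_i\oplus\rho_i$ and $y\oplus\rho^\gamma$.

Each interpolated value in move $i$ is a bit of $\pi_{y_{<i}}(X)$ plus a linear function of the current error vector. By induction, $y_i$ is determined by $X$ and the adversary's view before that opening. The mask $\rho_i$ is uniform and independent of both, because no earlier opened value depends on it. So $y_i\oplus\rho_i$ is uniform and independent of $X$ and the earlier view.

The same argument applies to $y\oplus\rho^\gamma$. It applies jointly to strings opened in parallel, since their masks are independent. Hence the distribution of the view does not depend on $X$.

### C. The master

The honest workers send the master only fresh Shamir sharings of the output. Given the output and the malicious workers' shares of it, these are uniform among the consistent sharings. The messages of the malicious workers are functions of their view. Therefore the master's view, even together with theirs, depends on $X$ only through $G(X)$. ∎

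## References

[1] Q. Yu, S. Li, N. Raviv, S. M. M. Kalan, M. Soltanolkotabi and A. S. Avestimehr, "Lagrange coded computing: Optimal design for resiliency, security, and privacy," AISTATS, 2019.

[2] S. Dutta, M. Fahim, F. Haddadpour, H. Jeong, V. Cadambe and P. Grover, "On the optimal recovery threshold of coded matrix multiplication," arXiv:1801.10292.

[3] M. Aliasgari, O. Simeone and J. Kliewer, "Private and secure distributed matrix multiplication with flexible communication load," IEEE Trans. Inf. Forensics Security, 2020.

[4] O. Makkonen and C. Hollanti, "General framework for linear secure distributed matrix multiplication with Byzantine servers," arXiv:2205.07052.

[5] M. Ben-Or, S. Goldwasser and A. Wigderson, "Completeness theorems for non-cryptographic fault-tolerant distributed computation," STOC, 1988.

[6] H. Akbari Nodehi and M. A. Maddah-Ali, "Secure coded multi-party computation for massive matrix operations," arXiv:1908.04255.

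[7] S. R. Hoseini Najarkolaei, M. A. Maddah-Ali and M. R. Aref, "Coded secure multi-party computation for massive matrices with adversarial nodes," arXiv:2004.04985.

[8] Z. Beerliová-Trubíniová and M. Hirt, "Perfectly-secure MPC with linear communication complexity," TCC, 2008.

[9] I. Abraham, G. Asharov and A. Yanai, "Efficient perfectly secure computation with optimal resilience," TCC, 2021.

[10] I. Damgård, K. G. Larsen and J. B. Nielsen, "Communication lower bounds for statistically secure MPC, with or without preprocessing," CRYPTO, 2019.

[11] I. Damgård and N. I. Schwartzbach, "Communication lower bounds for perfect maliciously secure MPC," IACR ePrint 2020/251.

[12] R. Eriguchi, K. Kurosawa and K. Nuida, "On the optimal communication complexity of error-correcting multi-server PIR," TCC, 2022.

[13] O. Barkol, Y. Ishai and E. Weinreb, "On $d$-multiplicative secret sharing," J. Cryptology, 2010.

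[14] M. Karchmer and A. Wigderson, "Monotone circuits for connectivity require super-logarithmic depth," SIAM J. Discrete Math., 1990.

[15] U. Feige and J. Kilian, "Making games short," STOC, 1997.

[16] K. Kurosawa and K. Suzuki, "Truly efficient 2-round perfectly secure message transmission scheme," EUROCRYPT, 2008.

[17] Y. Ishai, E. Kushilevitz, S. Meldgaard, C. Orlandi and A. Paskin-Cherniavsky, "On the power of correlated randomness in secure computation," TCC, 2013.

[18] P. Pudlák, V. Rödl and P. Savický, "Graph complexity," Acta Informatica, 1988.

[19] L. Babai, P. Frankl and J. Simon, "Complexity classes in communication complexity theory," FOCS, 1986.

[20] H. Wunderlich, "Inner product is hard for randomized PP protocols," arXiv:2612.35214.

[21] G. Asharov and Y. Lindell, "A full proof of the BGW protocol for perfectly secure multiparty computation," J. Cryptology, 2017.

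[22] R. Cramer, I. Damgård and J. B. Nielsen, *Secure Multiparty Computation and Secret Sharing*, Cambridge University Press, 2015.

[23] R. Cramer, Y. Dodis, S. Fehr, C. Padró and D. Wichs, "Detection of algebraic manipulation with applications to robust secret sharing and fuzzy extractors," EUROCRYPT, 2008.

[24] T. S. Han, "Nonnegative entropy measures of multivariate symmetric correlations," Information and Control, 1978.

[25] "Separating $\mathsf{PH}^{cc}$ from $\mathsf{PSPACE}^{cc}$ via Walsh–Hadamard rigidity," arXiv:2612.21418.

[26] J. Aspnes, R. Beigel, M. Furst and S. Rudich, "The expressive power of voting polynomials," Combinatorica, 1994.
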